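# A SHORT PROOF OF LOCAL ASYMPTOTIC MINIMAXITY AND ADMISSIBILITY IN ROBUST ESTIMATION

Claude

*Autonomous unpublished manuscript*

> A real parameter of an $L^2$-differentiable family is estimated from independent observations whose laws range over $\epsilon$-contamination and total variation neighborhoods of radius $O(N^{-1/2})$. The risk is the probability of under- or overshooting by $\tau N^{-1/2}$, with $\tau$ large enough relative to the radii. In this setting Rieder (1981) obtained the local asymptotic minimax bound, the admissibility of minimax estimators, and their necessary expansion. All three are derived here, under the original assumptions, from one explicit pair of laws and one inequality. The theory of least favorable pairs is not used.

*AMS subject classifications.* Primary 62G35; secondary 62E20, 62C15.

*Key words and phrases.* Local asymptotic minimax bound, admissibility, asymptotic expansions, shrinking neighborhoods, contiguity, tangents.

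**1. Introduction.** In [9], Rieder carried the local asymptotic minimax and admissibility theory of Hájek (1972) over to shrinking gross error neighborhoods of a smooth one parameter family, for a risk built from under- and overshoot probabilities. He showed that no estimator beats a certain bound, that an estimator attaining it is locally admissible, and that such an estimator is asymptotically linear in a truncated score.

His proof, the only complete one known to us, works with the exact least favorable pairs of Huber and Strassen (1973), and most of its length goes into their asymptotics. It needs the form of their densities from [6], the convergence of their clipping constants and a contiguity lemma from [7], and the criterion of Oosterhoff and van Zwet (1975). The centering constant of their loglikelihood is found indirectly, by comparing two limit laws.

A lower bound, however, does not require the pair to be least favorable. The two laws only have to lie in the neighborhoods and have the right tangents. We write down such a pair by shifting mass between the two tails of the score (Lemma 3.2). Membership in the neighborhoods is then visible from the formula, and the ordinary loglikelihood expansion supplies contiguity, normality and the centering constant together. A single inequality for tests (Lemma 3.3) yields the minimax bound (Theorem 4.1), admissibility in its sharp form (Theorem 4.2), and the expansion (Theorem 4.3). These contain Theorems 4.1, 4.1A, 4.2, 4.2A and 4.3 of [9], for the full model as well as for the contiguity submodel. Attainment of the bound is also verified (Theorem 4.4). Only textbook facts on weak convergence and uniform integrability are presupposed.

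The ingredients have a history. Reading an estimator as a test between two shifted neighborhoods is due to Huber (1968), and we use this reduction as in [9]. For tangents to neighborhoods and perturbations along bounded tangents, see Bickel (1981) and Rieder (1994). Closest to our construction is Section 8 of [11], summarized in [13]. There least favorable tangents are found by projection, for the testing problem and for each of the two types of neighborhood separately. Our tangents are a combination of those, although we need neither the projection nor their optimality. Lemma 3.3 is a form of the asymptotic Neyman–Pearson lemma with uniqueness; cf. [10], Corollary 3.4.2, and [12], Proposition 2.7. What this note adds is an exact realization of the tangents inside the combined neighborhoods with moving centers, and the short route from there to the estimation theorems.

**2. The model.** The setting is that of [9]. Let $\{P_\zeta\}$ be probability measures on $(\Omega,\mathscr B)$, indexed by an open set $\Theta\subset\mathbb R$. Fix $\theta\in\Theta$, put $P=P_\theta$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. We assume that $P_\zeta$ has a $P$-density $p_\zeta$ for $\zeta$ near $\theta$, and that for some real valued $\Lambda\in L^2(P)$

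$$
\frac{p_\zeta^{1/2}-1}{\zeta-\theta}\to\tfrac12\Lambda\quad\text{in }L^2(P)\quad\text{as }\zeta\to\theta. \tag{2.1}
$$

By the Cauchy–Schwarz inequality, $(p_\zeta-1)/(\zeta-\theta)\to\Lambda$ in $L^1(P)$; in particular $\int\Lambda\,dP=0$. The constants $\epsilon,\delta\ge0$ and $\tau>0$ are assumed to satisfy

$$
0<m:=\frac{\epsilon+2\delta}{2\tau}<\int\Lambda^+\,dP. \tag{2.2}
$$

There are then unique numbers $d'<0<d''$ for which

$$
u_0=(\Lambda-d'')^+/m,\qquad u_1=(d'-\Lambda)^+/m
$$

are probability densities with respect to $P$. The truncated score $\Lambda^*=d'\vee\Lambda\wedge d''$ obeys

$$
\Lambda^*=\Lambda-m(u_0-u_1),\qquad \langle\Lambda^*,u_0\rangle=d'',\qquad\langle\Lambda^*,u_1\rangle=d'. \tag{2.3}
$$

Hence $\int\Lambda^*dP=0$. Put

$$
\sigma=\|\Lambda^*\|>0,\qquad a=\tau\sigma,\qquad \kappa=\langle\Lambda^*,\Lambda\rangle=\sigma^2+m(d''-d').
$$

With $Z_N(g)=N^{-1/2}\sum_{i=1}^Ng(x_i)$ and $IC^*=\Lambda^*/\kappa$, define

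$$
L_N=\frac{Z_N(\Lambda^*)-\frac12\epsilon(d'+d'')}{\kappa}=Z_N(IC^*)-\tfrac12\epsilon\,(\inf IC^*+\sup IC^*). \tag{2.4}
$$

Let $(\epsilon_N,\delta_N,\tau_N)=N^{-1/2}(\epsilon,\delta,\tau)$. The neighborhood $\mathscr P_{N,\zeta}$ consists of the probability measures $Q$ with

$$
Q(B)\ge(1-\epsilon_N)P_\zeta(B)-\delta_N\quad\text{for all }B\in\mathscr B, \tag{2.5}
$$

and $\mathscr P^N_{N,\zeta}$ of all products $Q_1\otimes\cdots\otimes Q_N$ of such measures. Let $\mathscr S$ be the set of parameter sequences $\theta_N=\theta+O(N^{-1/2})$. For $\theta_N\in\mathscr S$, the class $H_{\theta_N}$ comprises the sequences $(W_N)$ with $W_N\in\mathscr P^N_{N,\theta_N}$, and ${}^cH_{\theta_N}$ comprises those among them that are contiguous to $(P^N)$. Finitely many initial terms of a sequence are always disregarded.

An estimator $T$ is any sequence of measurable maps $T_N:\Omega^N\to\mathbb R$. Given constants $\gamma_N\in[0,1]$, the interval $C_N^T$ is $(T_N-\tau_N,T_N+\tau_N]$ with probability $\gamma_N$ and $[T_N-\tau_N,T_N+\tau_N)$ otherwise, the choice being independent of the data. In terms of the tests $\varphi^T_{N,\xi}=I[T_N>\xi]+\gamma_NI[T_N=\xi]$, the probabilities that it lies to the right, or to the left, of $\zeta$ are

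$$
W[\zeta<C_N^T]=\int\varphi^T_{N,\zeta+\tau_N}\,dW,\qquad W[\zeta>C_N^T]=\int(1-\varphi^T_{N,\zeta-\tau_N})\,dW. \tag{2.6}
$$

Denote the larger of the two by $e_N(T;\zeta,W)$. The local risk and the maximum risk are

$$
r(T;\theta_N)=\sup_{(W_N)\in H_{\theta_N}}\limsup_N e_N(T;\theta_N,W_N),\qquad R(T)=\sup_{\theta_N\in\mathscr S}r(T;\theta_N).
$$

A subscript $0$ indicates that $\liminf$ replaces $\limsup$, and a superscript $c$ that ${}^cH$ replaces $H$. Of the four resulting local risks, ${}^cr_0$ is the smallest and $r$ the largest.

**3. Technicalities.** The first lemma is Le Cam's familiar expansion together with his first and third lemmas; cf. van der Vaart (1998), Lemma 25.14 and Chapter 6. Its proof is recalled for completeness. The symbol $o_P(1)$ refers to $P^N$.

LEMMA 3.1. *Let $Q_N$ have $P$-densities $q_N$ with tangent $g$, that is, $2N^{1/2}(q_N^{1/2}-1)\to g$ in $L^2(P)$. Then $\int g\,dP=0$, and $f_N=dQ_N^N/dP^N$ satisfies*

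$$
\log f_N=Z_N(g)-\tfrac12\|g\|^2+o_P(1). \tag{3.1}
$$

*The $f_N$ are uniformly integrable under $P^N$, so that $(Q_N^N)$ is contiguous to $(P^N)$. If $b\in L^2(P)$ and $\int b\,dP=0$, then $Z_N(b)\Rightarrow\mathscr N(\langle b,g\rangle,\|b\|^2)$ under $Q_N^N$.*

PROOF. Put $y_N=2N^{1/2}(q_N^{1/2}-1)$. From $\int q_N\,dP=1$ we get $N^{1/2}\int y_N\,dP=-\frac14\|y_N\|^2$. Thus $\int g\,dP=0$ and, by Chebyshev's inequality, $Z_N(y_N)=Z_N(g)-\frac14\|g\|^2+o_P(1)$. Since $y_N^2\to g^2$ in $L^1(P)$, we have $N^{-1}\sum_i y_N^2(x_i)=\|g\|^2+o_P(1)$ and $N^{-1}\max_iy_N^2(x_i)=o_P(1)$. Summing $2\log(1+s/2)=s-\frac14s^2+o(s^2)$ over $s=N^{-1/2}y_N(x_i)$ gives (3.1).

By the central limit theorem, the nonnegative variables $f_N$ of mean one converge in law to a lognormal variable of mean one. They are therefore uniformly integrable. The limit law of $Z_N(b)$ under $Q_N^N$ is then obtained by weighting the joint normal limit under $P^N$ with this lognormal variable, which shifts the mean by the covariance $\langle b,g\rangle$. □

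We turn to the pair of laws. Given $\theta_N=\theta+N^{-1/2}h_N\in\mathscr S$, put

$$
\theta_{0N}=\theta_N-\tau_N,\qquad\theta_{1N}=\theta_N+\tau_N,\qquad X_N=\kappa(L_N-h_N)/\sigma.
$$

Fix $j\in\{0,1\}$. For $k=0,1$, let $\tilde u_k$ be $u_k\wedge N^{1/4}$, rescaled to have integral one under $P_{\theta_{jN}}$; its dependence on $j$ and $N$ is suppressed. Define

$$
dQ_{jN}=\bigl[\,1-\epsilon_N+(\epsilon_N+\delta_N)\tilde u_j-\delta_N\tilde u_{1-j}\,\bigr]\,dP_{\theta_{jN}},\qquad W_{jN}=Q_{jN}^N. \tag{3.2}
$$

Thus the left center is pushed towards large values of the score, and the right center towards small ones. Write $f_{jN}=dW_{jN}/dP^N$.

As $h_N$ is bounded, every subsequence has a further one along which $h_N$ converges. Lemma 3.1 applies along subsequences, and the assertions of the next two lemmas may be checked along them. In both proofs we therefore assume that $h_N\to h$.

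LEMMA 3.2. *For $j=0,1$ we have $(W_{jN})\in{}^cH_{\theta_{jN}}$. The law of $X_N$ tends to $\mathscr N(-a,1)$ under $W_{0N}$ and to $\mathscr N(a,1)$ under $W_{1N}$, and*

$$
\log(f_{1N}/f_{0N})=2aX_N+o_P(1). \tag{3.3}
$$

PROOF. Since $\int|p_{\theta_{jN}}-1|\,dP=O(N^{-1/2})$, the rescaling factors tend to one. Hence $\tilde u_k\to u_k$ in $L^2(P)$ and $\sup\tilde u_k=O(N^{1/4})$. The bracket in (3.2) thus tends to one uniformly, and it has $P_{\theta_{jN}}$-integral one. So $Q_{jN}$ is eventually a probability measure. It satisfies (2.5) with $\zeta=\theta_{jN}$, because the term involving $\tilde u_j$ is nonnegative and the term involving $\tilde u_{1-j}$ removes total mass $\delta_N$.

Write the bracket as $\rho_N^2=1+N^{-1/2}w_N$, where $\rho_N>0$ and $w_N=\epsilon(\tilde u_j-1)+\delta(\tilde u_j-\tilde u_{1-j})$. The $P$-density $q_N$ of $Q_{jN}$ satisfies

$$
2N^{1/2}(q_N^{1/2}-1)=2N^{1/2}(p_{\theta_{jN}}^{1/2}-1)\,\rho_N+\frac{2w_N}{1+\rho_N}.
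$$

As $\rho_N\to1$ uniformly, (2.1) shows that $Q_{0N}$ and $Q_{1N}$ have the tangents

$$
\begin{aligned}
g_0&=(h-\tau)\Lambda+\epsilon(u_0-1)+\delta(u_0-u_1),\\
g_1&=(h+\tau)\Lambda+\epsilon(u_1-1)+\delta(u_1-u_0).
\end{aligned}
$$

Contiguity follows from Lemma 3.1. By (2.2) and (2.3),

$$
g_1-g_0=2\tau\Lambda^*,\qquad\tfrac12\langle\Lambda^*,g_0+g_1\rangle=h\kappa+\tfrac12\epsilon(d'+d'')=:\mu.
$$

Now $\sigma X_N=Z_N(\Lambda^*)-\mu+o(1)$, while $\langle\Lambda^*,g_0\rangle=\mu-\tau\sigma^2$ and $\langle\Lambda^*,g_1\rangle=\mu+\tau\sigma^2$. Lemma 3.1 gives the two limit laws. Finally, by (3.1),

$$
\log(f_{1N}/f_{0N})=Z_N(g_1-g_0)-\tfrac12\langle g_1-g_0,\,g_1+g_0\rangle+o_P(1)=2\tau\{Z_N(\Lambda^*)-\mu\}+o_P(1),
$$

which is (3.3). □

The last lemma compares an arbitrary test with a threshold test based on $X_N$. As usual, $\Phi$ is the standard normal distribution function.

LEMMA 3.3. *Let $\varphi_N$ be tests with error probabilities $\alpha_N=\int\varphi_N\,dW_{0N}$ and $\beta_N=\int(1-\varphi_N)\,dW_{1N}$. For $t\in\mathbb R$ put*

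$$
D_N(t)=e^{2at}\{\alpha_N-\Phi(-a-t)\}+\{\beta_N-\Phi(-a+t)\}.
$$

*Then $\liminf_ND_N(t)\ge0$. If $\limsup_ND_N(t)\le0$, then $\int|\varphi_N-I[X_N>t]|\,dP^N\to0$.*

PROOF. Put

$$
\psi_N=I[X_N>t],\qquad\Delta_N=|\psi_N-\varphi_N|,\qquad Y_N=(2\psi_N-1)(f_{1N}-e^{2at}f_{0N}).
$$

By Lemma 3.2, the error probabilities of $\psi_N$ tend to $\Phi(-a-t)$ and $\Phi(-a+t)$. Therefore

$$
D_N(t)=\int(\psi_N-\varphi_N)(f_{1N}-e^{2at}f_{0N})\,dP^N+o(1)=\int\Delta_NY_N\,dP^N+o(1).
$$

By (3.1) and (3.3), the law of $(X_N,f_{0N},f_{1N})$ under $P^N$ tends to that of $(X,f,fe^{2aX})$, where $X$ is normal with variance one and $f>0$. So $Y_N$ converges in law to $Y=f\,|e^{2aX}-e^{2at}|$, which is positive almost surely. The $Y_N$ are uniformly integrable by Lemma 3.1.

Let $s\ge0$. Since $0\le\Delta_N\le1$, we have $\Delta_NY_N\ge s\Delta_N-(s-Y_N)^+$. Moreover, the integral of $(s-Y_N)^+$ tends to $E(s-Y)^+\le s\Pr[Y<s]$. Hence

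$$
D_N(t)\ge s\Bigl\{\int\Delta_N\,dP^N-\Pr[Y<s]\Bigr\}+o(1). \tag{3.4}
$$

The first assertion is the case $s=0$. For the second, (3.4) gives $\limsup_N\int\Delta_N\,dP^N\le\Pr[Y<s]$ for every $s>0$, and we let $s\downarrow0$. □

**4. The main results.** Assumptions (2.1) and (2.2) are in force throughout. Given an estimator $T$ and $\theta_N\in\mathscr S$, we apply Lemma 3.3 to $\varphi_N=\varphi^T_{N,\theta_N}$. By (2.6),

$$
\alpha_N\le e_N(T;\theta_{0N},W_{0N}),\qquad\beta_N\le e_N(T;\theta_{1N},W_{1N}). \tag{4.1}
$$

THEOREM 4.1. *For every estimator $T$, each of $R(T)$, ${}^cR(T)$, $R_0(T)$ and ${}^cR_0(T)$ is at least $\Phi(-a)$. Furthermore,*

$$
\liminf_N\ \inf_T\ \sup_{|\zeta-\theta|\le\tau_N}\ \sup_{W\in\mathscr P^N_{N,\zeta}}e_N(T;\zeta,W)\ge\Phi(-a). \tag{4.2}
$$

PROOF. With $\theta_N=\theta$ and $t=0$, Lemma 3.3 gives $\liminf_N\alpha_N\vee\beta_N\ge\Phi(-a)$. Let $(\zeta_N,W_N)$ be $(\theta_{0N},W_{0N})$ if $\alpha_N\ge\beta_N$, and $(\theta_{1N},W_{1N})$ otherwise. Interlacing two sequences preserves contiguity, so $(W_N)\in{}^cH_{\zeta_N}$. By (4.1),

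$$
\liminf_Ne_N(T;\zeta_N,W_N)\ge\Phi(-a).
$$

This bounds ${}^cR_0(T)$, the smallest of the four quantities. Since $|\zeta_N-\theta|=\tau_N$, (4.2) follows on choosing $T_N$ within $1/N$ of the infimum. □

Call $T$ *minimax* at $\theta$ if $R(T)=\Phi(-a)$. Call it *admissible* at $\theta$ if no estimator has a local risk $r$ that is nowhere larger on $\mathscr S$ and somewhere smaller. In the contiguity submodel, ${}^cR$ and ${}^cr$ are used instead.

THEOREM 4.2. *If ${}^cr_0(T;\zeta_N)\le\Phi(-a-\eta)$ for some $\zeta_N\in\mathscr S$ and $\eta>0$, then*

$$
{}^cr(T;\zeta_N+2\tau_N)\ge\Phi(-a+\eta)\quad\text{and}\quad{}^cr(T;\zeta_N-2\tau_N)\ge\Phi(-a+\eta).
$$

*The same implication holds without the superscripts $c$. In either model, a minimax estimator has constant local risk $\Phi(-a)$ and is admissible.*

PROOF. Take $\theta_N=\zeta_N+\tau_N$. By (4.1), $\liminf_N\alpha_N\le\Phi(-a-\eta)$. Lemma 3.3 with $t=\eta$ forces $\limsup_N\beta_N\ge\Phi(-a+\eta)$, and (4.1) gives the first inequality. For the second, take $\theta_N=\zeta_N-\tau_N$ and $t=-\eta$, and exchange the roles of $\alpha_N$ and $\beta_N$. The superscripts may be dropped because ${}^cr_0\le r_0$ and ${}^cr\le r$.

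Consequently, a local risk that nowhere exceeds $\Phi(-a)$ cannot fall below this value anywhere. This applies to a minimax estimator and to any estimator at least as good. The two therefore have the same local risk. □

THEOREM 4.3. *If ${}^cR(T)=\Phi(-a)$, and in particular if $R(T)=\Phi(-a)$, then*

$$
N^{1/2}(T_N-\theta)=N^{-1/2}\sum_{i=1}^NIC^*(x_i)-\tfrac12\epsilon\,(\inf IC^*+\sup IC^*)+o_P(1).
$$

PROOF. Put $S_N=N^{1/2}(T_N-\theta)$. Fix $h\in\mathbb R$ and take $\theta_N=\theta+N^{-1/2}h$. By (4.1) and the hypothesis, $\limsup_ND_N(0)\le0$. Since $[X_N>0]=[L_N>h]$, Lemma 3.3 yields

$$
\int\bigl|\varphi^T_{N,\theta+N^{-1/2}h}-I[L_N>h]\bigr|\,dP^N\to0.
$$

The test under the integral equals $I[S_N>h]$ unless $h=S_N$. Integrating with respect to $d\Phi(h)$, we obtain from Fubini's theorem and bounded convergence that

$$
\int|\Phi(S_N)-\Phi(L_N)|\,dP^N\to0.
$$

As $L_N$ is tight under $P^N$ and $\Phi^{-1}$ is uniformly continuous on compact subsets of $(0,1)$, it follows that $S_N-L_N=o_P(1)$. □

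This completes the proof of the five theorems of [9]. The converse is taken there from earlier work; cf. [7], [8]. We add a direct verification, so that the sharpness of the bound does not rest on a citation.

THEOREM 4.4. *Suppose that $N^{1/2}(T_N-\theta)-L_N\to0$ in $W_N$-probability for all $\theta_N\in\mathscr S$ and all $(W_N)\in H_{\theta_N}$, respectively all $(W_N)\in{}^cH_{\theta_N}$. Then $R(T)=\Phi(-a)$, respectively ${}^cR(T)=\Phi(-a)$.*

PROOF. Let $\theta_N=\theta+N^{-1/2}h_N$ and $Q\in\mathscr P_{N,\theta_N}$. Apply (2.5) to the sets $[\Lambda^*>s]$ and $[\Lambda^*<s]$, and integrate over $s\in(d',d'')$. The two resulting inequalities combine to

$$
\Bigl|\int\Lambda^*dQ-(1-\epsilon_N)\int\Lambda^*dP_{\theta_N}-\tfrac12\epsilon_N(d'+d'')\Bigr|\le(\tfrac12\epsilon_N+\delta_N)(d''-d')=\tau_N(\kappa-\sigma^2).
$$

By (2.1), $N^{1/2}\int\Lambda^*dP_{\theta_N}=h_N\kappa+o(1)$. Thus the mean of $L_N$ under $W_N$ differs from $h_N$ by at most $\tau-\tau\sigma^2/\kappa+o(1)$.

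The factors of $W_N$ tend to $P$ uniformly in total variation, and $\Lambda^*$ is bounded. By Lindeberg's theorem, $L_N$ minus its mean is asymptotically $\mathscr N(0,\sigma^2/\kappa^2)$. For either sign, therefore,

$$
\limsup_NW_N[\pm(T_N-\theta_N)\ge\tau_N]\le\Phi\Bigl(-\frac{\tau\sigma^2/\kappa}{\sigma/\kappa}\Bigr)=\Phi(-a).
$$

The reverse inequality for the maximum risk is Theorem 4.1. □

REMARKS. 1. In the contiguity submodel, the hypothesis of Theorem 4.4 is equivalent to the expansion of Theorem 4.3. That expansion therefore characterizes the minimax estimators of the submodel.

2. The choice $T_N=\theta+N^{-1/2}L_N$ attains the bound in both models at the fixed point $\theta$. Estimators that attain it at all points simultaneously are not constructed here; for that question see [8].
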